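\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{url,hyperref,tikz}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title[Distance exceptional graphs of every order $n\geq 7$]{A Short Proof that Distance Exceptional Graphs Exist in Every Order $n\geq 7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be the distance matrix of a finite, simple, connected graph, and let $\one$ be the all-ones vector. Dudarov et al.\ proved that for every $n\geq 7$ there is such a graph on $n$ vertices for which $Dx=\one$ is unsolvable. We give a proof of a few lines, the same for all $n$: after deleting a triangle with $n-7$ pendant edges from $K_n$, four rows of $D$ have the same sum as three others. The same seven rows show that every graph on $m$ vertices is an induced subgraph of an example on $m+7$ vertices. We also show that, in a connected graph with at least two vertices, an equality between sums of different numbers of rows of $D$ needs at least seven rows, counted with multiplicity.
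\end{abstract}

\maketitle

\section{Introduction}

All graphs in this note are finite and simple. The \emph{distance matrix} $D$ of a connected graph has entries $D_{uv}=d(u,v)$, where $d$ is the shortest path metric. Its study goes back at least to Graham and Pollak~\cite{GP}, and a survey can be found in~\cite{AH}. Steinerberger~\cite{S} used the linear system $Dx=\one$, suitably rescaled, to define a curvature on graphs, and he noticed that the system is nearly always solvable in practice. Following~\cite{RSS}, we call a connected graph \emph{distance exceptional} if the system has no real solution. By the enumeration in~\cite{OEIS}, there is no such graph with $2\leq n\leq 6$ vertices, and there are $2$, $14$, $398$ and $23923$ of them for $n=7,8,9,10$.

Dudarov, Feinberg, Guo, Goh, Ottolini, Stepin, Tripathi and Zhang~\cite{DFG} proved that distance exceptional graphs exist for all $n\geq 7$. They first establish a solvability criterion for graph joins. They then build two auxiliary families from cliques and complements of cycles, one for each parity of $n$. For each family they solve an auxiliary linear system, and they apply the criterion to the cones over these graphs. They also show that Cartesian products of examples are examples. Chen and Tsui~\cite{CT} showed the same for two examples glued at a vertex. Robertson, Southerland and Surya~\cite{RSS} introduced a curvature index, computed it under all three operations, and obtained many further examples. Among these arguments, the one in~\cite{DFG} is the only one we know to have been carried out for every $n\geq 7$.

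Our purpose is to give a simpler proof of that theorem. It uses one family of graphs and one identity between seven rows of $D$. There is no join criterion, auxiliary system, induction or distinction by parity, and the only linear algebra is the addition of equations.

The construction grows out of~\cite{DFG}. For $n=7$ and $n=8$ our graphs are the ones used there, the first being the complete multipartite graph $K_{1,1,1,1,3}$. The idea of adding a vertex with a single non-neighbor is also theirs: they use it once, to change the parity of $n$ \cite[Definition~14 and Lemma~15]{DFG}. What we add is the observation that this step can be repeated any number of times on the fixed graph $K_{1,1,1,1,3}$, and that the outcome can be checked directly. This makes both the growing cycles and the theory of joins unnecessary.

\section{Main Results}

\subsection{One family for all orders}
The theorem to be proved is \cite[Theorem~1]{DFG}.

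\begin{theorem}\label{thm:main}
Let $n\geq 7$. Then some connected graph on $n$ vertices has a distance matrix $D$ for which the system $Dx=\one$ is unsolvable.
\end{theorem}

We show that the following graph has this property.

\begin{definition}\label{def:G}
For $n\geq 7$, take the complete graph on the vertices
\[a_1,a_2,a_3,a_4,\quad b_1,b_2,b_3,\quad c_1,\dots,c_{n-7}.\]
Delete the three edges of the triangle $b_1b_2b_3$ and all the edges $b_1c_j$. The resulting graph is $G_n$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.6pt}]
\foreach \i in {1,2,3,4} \node[v,label=below:{$a_{\i}$}] at (0.8*\i-5.4,0) {};
\node[v,label=above:{$b_1$}] (b1) at (0.6,0) {};
\node[v,label=left:{$b_2$}] (b2) at (-0.6,0.7) {};
\node[v,label=left:{$b_3$}] (b3) at (-0.6,-0.7) {};
\node[v,label=right:{$c_1$}] (c1) at (2.2,0.7) {};
\node[v,label=right:{$c_2$}] (c2) at (2.2,0) {};
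\node[v,label=right:{$c_3$}] (c3) at (2.2,-0.7) {};
\draw[dashed] (b1)--(b2) (b2)--(b3) (b3)--(b1) (b1)--(c1) (b1)--(c2) (b1)--(c3);
\end{tikzpicture}
\caption{The edges deleted from $K_{10}$ to form $G_{10}$.}
\end{figure}

\subsection{Prescribed induced subgraphs}
Every graph is an induced subgraph of a distance exceptional graph \cite[Theorem~1.7]{RSS}. The seven rows used for Theorem~\ref{thm:main} reprove this and show that seven new vertices always suffice. We do not recover the further assertion of~\cite{RSS} that, under additional hypotheses, the embedding can be made isometric.

\begin{theorem}\label{thm:induced}
Every graph $H$ on $m$ vertices, connected or not, is an induced subgraph of a distance exceptional graph on $m+7$ vertices. For $n\geq 7$, at least $2^{\binom{n-7}{2}}$ graphs on a given set of $n$ labeled vertices are distance exceptional.
\end{theorem}

\subsection{Seven rows are necessary}
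Since $D$ is symmetric, $Dx=\one$ is unsolvable exactly when some vector in $\ker D$ has nonzero coordinate sum. This standard criterion is used in \cite{DFG,CT,RSS}. As $D$ has integer entries, the vector can be taken to be integral. Separating its positive and negative entries, we see that a connected graph is distance exceptional exactly when a sum of $k$ rows of $D$ equals a sum of $\ell$ rows for some $k>\ell\geq 0$, with repetitions allowed. Our proof has $(k,\ell)=(4,3)$, and apart from the one-vertex graph no graph admits a shorter relation.

\begin{theorem}\label{thm:minimal}
Let $G$ be a connected graph with at least two vertices, and let $k>\ell\geq 0$. Suppose that $u_1,\dots,u_k,w_1,\dots,w_\ell$ are vertices, not necessarily distinct, such that
\begin{equation}\label{eq:relation}
\sum_{i=1}^k d(u_i,v)=\sum_{j=1}^{\ell} d(w_j,v)\qquad\text{for every vertex }v.
\end{equation}
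Then $\ell\geq 3$ and $k\geq 4$.
\end{theorem}

Because rows may be repeated, this does not by itself exclude examples with $2\leq n\leq 6$. That fact comes from the enumeration in~\cite{OEIS} and is not used below.

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In $G_n$ the vertex $a_1$ is adjacent to all others. So $G_n$ is connected, and two distinct vertices are at distance $2$ if their edge was deleted and at distance $1$ otherwise. The first seven rows of $D$ are therefore
\[
\begin{array}{c|cccc|ccc|ccc}
 &a_1&a_2&a_3&a_4&b_1&b_2&b_3&c_1&\cdots&c_{n-7}\\ \hline
a_1&0&1&1&1&1&1&1&1&\cdots&1\\
a_2&1&0&1&1&1&1&1&1&\cdots&1\\
a_3&1&1&0&1&1&1&1&1&\cdots&1\\
a_4&1&1&1&0&1&1&1&1&\cdots&1\\ \hline
b_1&1&1&1&1&0&2&2&2&\cdots&2\\
b_2&1&1&1&1&2&0&2&1&\cdots&1\\
b_3&1&1&1&1&2&2&0&1&\cdots&1
\end{array}
\]
The top four rows add up to $(3,3,3,3,4,\dots,4)$, and so do the bottom three. If $Dx=\one$, then the product of this row vector with $x$ equals both $4$ and $3$, which is impossible.
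\end{proof}

\section{Proof of Theorem~\ref{thm:induced}}

\begin{proof}
Put $n=m+7$, and replace the clique on $c_1,\dots,c_m$ in $G_n$ by a copy of $H$. The vertex $a_1$ is still adjacent to all others, and no edge at an $a_i$ or a $b_i$ has changed. Hence the seven rows displayed above are unchanged, and the new graph is distance exceptional. The $2^{\binom m2}$ graphs $H$ on $\{c_1,\dots,c_m\}$ give distinct labeled graphs, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimal}}

\begin{proof}
Let $S=\sum_{i,j}d(u_i,w_j)$. If $S=0$, then either $\ell=0$ or all the $u_i$ and $w_j$ coincide. In both cases the left side of~\eqref{eq:relation} exceeds the right side at any $v\neq u_1$. Hence $S>0$.

Sum~\eqref{eq:relation} over $v=w_1,\dots,w_\ell$ and apply the triangle inequality. For each $i$ this gives
\[
S=\sum_{j\neq j'}d(w_j,w_{j'})
\leq\sum_{j\neq j'}\bigl(d(w_j,u_i)+d(u_i,w_{j'})\bigr)
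=2(\ell-1)\sum_{j}d(u_i,w_j),
\]
where $(j,j')$ runs over ordered pairs. Summing over $i$, we obtain $kS\leq 2(\ell-1)S$. Thus $\ell+1\leq k\leq 2\ell-2$, which forces $\ell\geq 3$ and $k\geq 4$.
\end{proof}

\begin{thebibliography}{DFG+23}

\bibitem[AH14]{AH}
M.~Aouchiche and P.~Hansen.
Distance spectra of graphs: a survey.
\emph{Linear Algebra Appl.}, 458:301--386, 2014.

\bibitem[CT25]{CT}
W.-C. Chen and M.-P. Tsui.
On Steinerberger curvature and graph distance matrices.
\emph{Discrete Math.}, 348(8):114475, 2025.

\bibitem[DFG+23]{DFG}
W.~Dudarov, N.~Feinberg, R.~Guo, A.~Goh, A.~Ottolini, A.~Stepin, R.~Tripathi, and J.~Zhang.
On the image of graph distance matrices.
arXiv:2307.04740, 2023.

\bibitem[GP71]{GP}
R.~L. Graham and H.~O. Pollak.
On the addressing problem for loop switching.
\emph{Bell System Tech. J.}, 50(8):2495--2519, 1971.

\bibitem[OEIS]{OEIS}
OEIS Foundation Inc.
The On-Line Encyclopedia of Integer Sequences, entry A354465 (E.~W. Weisstein, 2022).
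\url{https://oeis.org/A354465}.

\bibitem[RSS25]{RSS}
S.~J. Robertson, F.~Southerland, and E.~Surya.
Distance exceptional graphs and the curvature index.
arXiv:2511.03719, 2025.

\bibitem[Ste23]{S}
S.~Steinerberger.
Curvature on graphs via equilibrium measures.
\emph{J. Graph Theory}, 103(3):415--436, 2023.

\end{thebibliography}

\end{document}
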